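# Oracle dose–response rates under hidden confounding with regime-switching treatment noise

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper considers the structural curve $m$ in $Y=m(T)+U$. The treatment $T=D+\eta\in\mathbb R^d$ is the sum of an unobserved confounded part $D$ and an unobserved independent innovation $\eta$. No valid instrument and no consistent nuisance estimate is available. The only other observation is one binary variable that is not independent of $T$, and this variable may itself be a confounder. Identification comes from variance regimes in the innovation, whose labels, probabilities and parameters are unknown.

The main theorem estimates the confounding bias $E[U\mid T=t]$ at rate $n^{-1/2+o(1)}$, uniformly on compact sets and with no smoothness assumption on $m$. It allows confounding of any bounded size and an infinite-dimensional class of innovation laws. For $d=1$, this class contains almost every normal mixture with finitely many, and at least two, components. A $\beta$-smooth curve therefore has minimax squared risk of order $n^{-2\beta/(2\beta+d)}$, as in a randomized experiment.

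Identification also holds when the high-variance regime has arbitrary tails, provided its Gaussian variance is more than twice that of the calm regime. Unequal variances cannot be replaced by non-Gaussianity alone. For the symmetric equal-variance mixture, where contour instruments estimate a linear effect at the root-$n$ rate, no estimator of a nonlinear effect attains any polynomial rate.

## 1 Introduction

The partially linear model describes a treatment and an outcome by

$$T=g_0(X)+\eta,\qquad Y=\theta_0T+f_0(X)+\xi .$$

Orthogonal estimators of $\theta_0$ need increasingly accurate estimates of the nuisance functions [Robinson, 1988, Chernozhukov et al., 2018]. Independent non-Gaussian treatment noise lowers the required accuracy [Mackey et al., 2018, Jin et al., 2025]. CausalSmith [2026] shows that a small but fixed error in the supplied estimate of $g_0$, the *treatment code*, is compatible with root-$n$ estimation. That argument uses a complex zero of the moment-generating function of $\eta$.

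Two restrictions remain. The effect is a single coefficient, and the code must already capture nearly all of the confounded variation in the treatment. This paper asks whether the shape of the treatment noise can identify an entire dose–response curve when the confounded variation is not learned at all. The model is

$$T=D+\eta,\qquad Y=m(T)+U,$$

and the data are independent copies of $(S,T,Y)$ with $S\in\{0,1\}$. The error $U$ may depend arbitrarily on $(S,D)$. The regression of $Y$ on $T$ equals $m+b$, where

$$b(t)=E[U\mid T=t]$$

is the confounding bias. The innovation is drawn from one of several unrecorded regimes. It is Gaussian in the calmest regime. In each other regime it is a wider Gaussian plus an independent variable of unknown law.

There are four results.

1. Theorem 1 identifies an arbitrary measurable $m$, with no tail condition on the turbulent regime.
2. Theorem 2 shows that, under light tails, the bias is an almost Lipschitz function of three observable functions.
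3. Theorem 3, the main result, estimates $b$ at rate $n^{-1/2+o(1)}$ and $m$ at the minimax rate of unconfounded regression.
4. Propositions 1 and 2 show that the binary variable, a tail restriction on $D$, and unequal variances are each needed.

The mechanism has three steps. Contrasting the two groups $S=0$ and $S=1$ at the same dose removes $m$ and leaves an entire function. Different pairs of regimes enter this function with different Gaussian growth rates, so their contributions can be separated. Any remaining ambiguity in the bias must then be the same function of the dose in two regimes. Such a function is invariant under an ergodic Markov kernel, and hence constant.

**Estimator in words.** One fold estimates the treatment density in each group. A second fold estimates the density-weighted contrast in mean outcomes between the groups. A latent structure is fitted to these three functions by minimum distance. Its implied bias is then subtracted from an ordinary regression of $Y$ on $T$.

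Section 2 reviews earlier work and Section 3 states the assumptions. Sections 4 and 5 treat identification and estimation. Section 6 gives the negative benchmarks and Section 7 the limitations. All proofs are in the appendices.

## 2 Related work

The starting point is the contour method of CausalSmith [2026], which builds on Mackey et al. [2018] and Jin et al. [2025]. The idea of using complex analysis to neutralize a first-stage error that does not vanish is taken from that paper. Bonhomme et al. [2026] study moments that are insensitive to nuisance parameters at all orders. Gu [2026] and Hu and Simchi-Levi [2026] give sharp rates for a linear coefficient with black-box learners. All of these concern finite-dimensional targets. Oracle rates for an additive component or a dose–response curve are known when the confounders are observed and the nuisance functions can be learned [Horowitz et al., 2006, Kennedy et al., 2017].

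Nonparametric instrumental-variable methods allow hidden confounding but require an exclusion restriction and completeness [Newey and Powell, 2003]. A binary instrument is never complete for a continuous treatment, and ill-posedness can make the optimal rate logarithmic [Chen and Reiss, 2011]. Control functions avoid ill-posedness, given a valid instrument and a recoverable first-stage residual [Newey et al., 1999].

Torgovitsky [2015] and D'Haultfœuille and Février [2015] identify a structural function from a valid binary instrument by iterating a monotone map. The Markov iteration below is a stochastic relative of their argument. D'Haultfœuille et al. [2024] relax exclusion within the control-function model. Caetano and Escanciano [2021] use additive separability to obtain several effects from one valid instrument. In the present model the first stage has two unobserved components, and neither can be recovered for any unit.

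| Feature | Contour instruments | Nonparametric IV | This paper |
|---|---|---|---|
| Target | Linear coefficient | Curve | Curve |
| Side information | Code with small error | Valid, complete instrument | Any relevant binary variable |
| Treatment noise | Nonzero higher cumulant | Unrestricted | Latent variance regimes |
| Rate | $n^{-1/2}$ | Set by ill-posedness | Unconfounded regression rate |

Variance changes are a familiar source of identification for linear coefficients [Rigobon, 2003, Klein and Vella, 2010, Lewbel, 2012]. Lanne and Lütkepohl [2010] use unobserved normal-mixture regimes in linear systems. Other approaches without instruments assume linear non-Gaussian equations [Tramontano et al., 2024], a scalar confounder with additive noise [Janzing et al., 2009], or classical measurement error [Schennach and Hu, 2013]. To the author's knowledge, no earlier result attains the unconfounded rate for a nonparametric curve under hidden confounding from a single binary variable that need not be excluded.

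The analytic tools are classical. Separation of exponentials with slowly growing coefficients goes back to Borel [1897]. Lemma 3 makes it quantitative through the Borel transform and the two-constants argument. Theorem 1 uses the uncertainty principle of Hardy [1933] in its indicator form. Lemma 2 applies Harris' ergodic theorem as formulated by Hairer and Mattingly [2011].

## 3 Setup and assumptions

The dimension $d$ is fixed. Write $\varphi_\Sigma$ for the $N(0,\Sigma)$ density and $A\succ B$ when $A-B$ is positive definite. Put $Q_\Sigma(z)=z^\top\Sigma^{-1}z/2$ for $z\in\mathbb C^d$. The constants $c$ and $C$ may change from line to line.

**Definition 1 (Model and structure).** *A* structure *is a joint law of $(S,D,\eta,U)$ on $\{0,1\}\times\mathbb R^d\times\mathbb R^d\times\mathbb R$ with $EU=0$ and $EU^2<\infty$. A* model *is a structure together with a measurable $m:\mathbb R^d\to\mathbb R$. It generates $T=D+\eta$ and $Y=m(T)+U$. The sample consists of $n\ge2$ independent copies of $(S,T,Y)$.*

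With potential outcomes $Y(t)=m(t)+U$, the normalization $EU=0$ makes $m$ the average dose–response curve.

**Assumption 1 (Exogenous innovation).** *The innovation $\eta$ is independent of $(S,D)$, and $E[U\mid S,D,\eta]=E[U\mid S,D]$.*

This holds in the partially linear model with independent treatment noise. There $D=g_0(X)$, $U$ is the centered version of $f_0(X)+\xi$, and $S$ is any function of $X$. No exclusion restriction is placed on $S$.

**Assumption 2 (Latent variance regimes).** *For some $J\ge2$,*

$$\eta\sim\sum_{j=1}^Jw_j\,\Pi_j*N(0,\Sigma_j).$$

*Here $w_j>0$, each $\Pi_j$ is a probability measure, $\Pi_1$ is the point mass at zero, and $\Sigma_j\succ\Sigma_1\succ0$ for $j\ge2$. The matrices $\Sigma_j^{-1}+\Sigma_l^{-1}$, $j\le l$, are distinct.*

The last condition is automatic for $J=2$ and excludes a null set in general. A nonzero mean in the calm regime can be moved into $D$. The laws with $J=2$ and compactly supported $\Pi_2$ are already dense in total variation among all absolutely continuous laws. We abbreviate $Q_j=Q_{\Sigma_j}$.

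**Assumption 3 (Light-tailed confounding).** *For some $\tau\in[0,1]$ and some nondecreasing $\ell:[0,\infty)\to[0,\infty)$ with $\ell(x)=o(x^2)$ as $x\to\infty$,*

$$\log Ee^{x^\top D}\le \ell(|x|)+\tau|x|^2\qquad(x\in\mathbb R^d).\tag{1}$$

If $|D|\le L$, then (1) holds with $\ell(x)=Lx$ and $\tau=0$, however large $L$ is. A positive $\tau$ admits an additional sub-Gaussian component.

**Assumption 4 (Relevance).** *The variables $S$ and $T$ are not independent.*

For $d=1$, suppose that a code $\widehat g(X)$ predicts $T$ better in mean square than the best constant. Then it is positively correlated with $T$, so some threshold indicator $S=1\{\widehat g(X)>a\}$ is relevant. The first stage need only be better than chance.

Let $p$ be the density of $T$, and let $p_s(t)=P(S=s\mid T=t)\,p(t)$.

**Definition 2 (Classes $\mathcal M_\tau$ and $\mathcal P_\tau$).** *Fix a function $\ell$, constants $C_Y,c_S>0$, and a compact set $\mathcal V$ of tuples $(J,(w_j,\Sigma_j)_{j\le J})$ allowed by Assumption 2. The class $\mathcal M_\tau$ contains the structures satisfying Assumptions 1–3 whose tuple lies in $\mathcal V$, whose laws $\Pi_j$ also obey (1), and for which*

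$$EU^2\le C_Y,\qquad \|p_0-P(S=0)\,p\|_\infty\ge c_S .$$

*The class $\mathcal P_\tau$ contains the models with structure in $\mathcal M_\tau$ and $EY^2\le C_Y$. We assume that $\mathcal M_0$ is nonempty.*

The inequality involving $c_S$ is the uniform version of Assumption 4.

## 4 Cross-products and regime identification

The first step splits the treatment density and the bias by group and by regime.

**Definition 3 (Regime components).** *Let $P_s(A)=P(S=s,D\in A)$ and $\mu_s(A)=E[U1\{S=s,D\in A\}]$. Define*

$$p_s^{(j)}=w_j\,\varphi_{\Sigma_j}*\Pi_j*P_s,\qquad r_s^{(j)}=w_j\,\varphi_{\Sigma_j}*\Pi_j*\mu_s .$$

*An omitted index is summed over, so that $r_s=\sum_jr_s^{(j)}$, $r^{(j)}=r_0^{(j)}+r_1^{(j)}$ and $r=r_0+r_1$. For $j\ge2$, put $k_j=(w_j/w_1)\,\varphi_{\Sigma_j-\Sigma_1}*\Pi_j$.*

All of these functions extend to entire functions on $\mathbb C^d$.

**Lemma 1 (Observable cross-product).** *Under Assumptions 1, 2 and 4, $b=r/p$ and $\int r=0$. Moreover,*

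$$W:=r_0p_1-r_1p_0=p_0p_1\,\{E[Y\mid S=0,T=\cdot\,]-E[Y\mid S=1,T=\cdot\,]\},\tag{2}$$

*and*

$$p_s^{(j)}=k_j*p_s^{(1)},\qquad r_s^{(j)}=k_j*r_s^{(1)}\qquad(j\ge2).\tag{3}$$

Thus $(p_0,p_1,W)$ is observable and does not involve $m$. By (3), the bias in regime 2 is an average of the bias in regime 1. The next lemma shows that only constants are fixed by this averaging.

**Lemma 2 (Ergodic inversion).** *Let $V=e^Q$ for a positive definite quadratic form $Q$, and put $\|u\|_V=\sup|u|/V$. Suppose that $q,k:\mathbb R^d\to(0,\infty)$ satisfy, for some $c_0>0$,*

$$\min(q,k)\ge c_0e^{-|t|^2/c_0},\quad k\le \frac1{c_0},\quad \int Vq\le\frac1{c_0},\quad V\cdot(k*q)\ge c_0e^{c_0|t|^2}.$$

*Let $\mathsf Ku=\{k*(uq)\}/(k*q)$. Then every measurable $u$ with $\|u\|_V<\infty$ satisfies*

$$\|u-\bar u\|_V\le C\,\|u-\mathsf Ku\|_V$$

*for some number $\bar u$, where $C$ depends only on $d$, $Q$ and $c_0$.*

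**Theorem 1 (Identification with arbitrary turbulent tails).** *Consider the models satisfying Assumptions 1–4 with $J=2$, $\Sigma_2\succ2\Sigma_1$ and $\tau=0$, where $\Pi_2$ is an arbitrary probability measure. If two such models give the same law of $(S,T,Y)$, then their curves agree almost everywhere.*

The two models may have different noise laws, and the innovation need not have a mean. The theorem also covers a Gaussian variable plus compound Poisson Gaussian jumps of larger variance. The moment-generating function of that innovation has no zeros, so no contour instrument exists for it.

## 5 Main oracle-rate result

Estimation requires a quantitative separation of the regimes. The following lemma shows that the separation costs only an arbitrarily small power of the error.

**Lemma 3 (Regime separation).** *Fix an integer $N\ge1$, numbers $M,\Delta,\kappa>0$, and $\gamma\in(0,1)$. There are $\epsilon>0$ and $C$ with the following property. Let $\lambda_1,\dots,\lambda_N\in[-M,M]$ be at mutual distance at least $\Delta$. Let $A_1,\dots,A_N$ be entire on $\mathbb C$ with $|A_j(z)|\le e^{\epsilon|z|^2}$. If $0<\delta\le1$ and*

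$$\Big|\sum_jA_j(t)e^{\lambda_jt^2}\Big|\le\delta e^{Mt^2}\qquad(t\in\mathbb R),$$

*then $|A_j(z)|\le C\delta^{1-\gamma}e^{\kappa|z|^2}$ for all $j$ and all $z\in\mathbb C$.*

For two structures, with the second marked by tildes, define

$$\mathrm{dist}=\max\{\|p_0-\tilde p_0\|_\infty,\ \|p_1-\tilde p_1\|_\infty,\ \|W-\tilde W\|_\infty\}.$$

**Theorem 2 (Almost Lipschitz stability).** *For every $\gamma\in(0,1)$ there are $\tau_0>0$ and $C$ such that any two structures in $\mathcal M_{\tau_0}$ satisfy*

$$\|r-\tilde r\|_\infty\le C\,\mathrm{dist}^{1-\gamma}.$$

In particular, $m$ is identified in $\mathcal P_{\tau_0}$, with no factor-two condition on the variances. The proof does not need a polynomial rate for the matrices $\Sigma_j$. This matters because a small Gaussian component can be moved almost undetectably between $D$ and $\eta$; compare Matias [2002].

**Algorithm 1 (Bias estimator $\widehat b$).** Let $I_0$ contain the first $\lfloor n/2\rfloor$ indices and $I_1$ the rest. Put $F_n(t)=\prod_{l=1}^d\sin(t_l\log n)/(\pi t_l)$.

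1. Compute $\widehat p_s(t)=|I_0|^{-1}\sum_{i\in I_0}1\{S_i=s\}F_n(t-T_i)$ for $s=0,1$.
2. Compute $\widehat W(t)=|I_1|^{-1}\sum_{i\in I_1}Y_i\{(1-S_i)\widehat p_1(T_i)-S_i\widehat p_0(T_i)\}F_n(t-T_i)$.
3. Fix a countable list of structures in $\mathcal M_\tau$ whose triples $(p_0,p_1,W)$ are dense in the uniform norm among the triples of that class. Select the first one whose uniform distance to $(\widehat p_0,\widehat p_1,\widehat W)$ is within $1/n$ of the infimum, and mark it by tildes.
4. Return $\widehat b=\tilde r/\tilde p$.

The list exists because $C_0(\mathbb R^d)$ is separable, and it makes the estimator measurable.

For a cube $I$, let $\mathcal P_\tau(\beta,L)$ contain the models in $\mathcal P_\tau$ whose curve has $\beta$-Hölder norm at most $L$ on the unit neighborhood of $I$.

**Theorem 3 (Oracle rates under hidden confounding).** *Fix a cube $I\subset\mathbb R^d$.*

- ***(Bias.)*** *For every $\gamma\in(0,1)$ there are $\tau_0>0$ and $C$ such that, for $\tau\le\tau_0$,*
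$$\sup_{\mathcal P_\tau}E\sup_{t\in I}|\widehat b(t)-b(t)|^2\le Cn^{-1+\gamma}.$$
*For $\tau=0$, the left side is therefore at most $n^{-1+o(1)}$.*

- ***(Curve.)*** *For all $\beta,L>0$ there are $\tau_0,c,C>0$ such that, for $\tau\le\tau_0$ and all large $n$,*
$$c\,n^{-2\beta/(2\beta+d)}\le\inf_{\widehat m}\sup_{\mathcal P_\tau(\beta,L)}E\int_I(\widehat m-m)^2\le C\,n^{-2\beta/(2\beta+d)}.$$
*The lower bound remains valid when $D$ and $\eta$ are observed and $U$ is known to be independent of $(S,D,\eta)$.*

The first part gives more than a rate. Let $\widehat\mu$ be any estimator of $\mu=E[Y\mid T=\cdot\,]$. Then, uniformly on $I$,

$$(\widehat\mu-\widehat b)-m=(\widehat\mu-\mu)+O_P(n^{-(1-\gamma)/2}).$$

For $\tau=0$, every limit law for $\widehat\mu-\mu$ with normalization $O(n^a)$, $a<1/2$, therefore holds unchanged for the corrected estimator of the causal curve.

## 6 Comparison with equal-variance and Gaussian benchmarks

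Relevance and a tail restriction are both needed for identification.

**Proposition 1 (Two failures of identification).** *Let $d=1$, and let $\eta$ have a known two-component normal mixture law with unequal variances.*

- ***(No relevance.)*** *The curve is not identified under Assumptions 1–3 with bounded $D$.*
- ***(Unrestricted sub-Gaussian confounding.)*** *The curve is not identified under Assumptions 1, 2 and 4 if $D$ may be any sub-Gaussian variable.*

The next result concerns the symmetric mixture for which CausalSmith [2026, Proposition 3] obtains mean-squared error $C/n$ for a linear effect. Here $\Gamma$ plays the role of the treatment code.

**Proposition 2 (No polynomial rate with equal variances).** *Let $d=1$, and let $\eta$ have the known law $\frac12N(-1,1)+\frac12N(1,1)$ or $N(0,1)$. Fix $\varepsilon\in(0,1]$ and any law for an observed real variable $\Gamma$. Consider the models that satisfy Assumption 1 with $\Gamma$ in place of $S$ and have*

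$$|D-\Gamma|\le\varepsilon,\qquad |Y|\le1,\qquad m(t)=a+h\cos\pi t\quad(a,h\in\mathbb R).$$

*For large $n$, every estimator of $m(0)-m(1)$ has maximal mean-squared error at least*

$$\exp\{-C\log n/\log\log n\},$$

*where $C$ depends only on $\varepsilon$. The same bound holds when $D$ is an unknown function of an observed covariate.*

Cumulant separation and an arbitrarily small fixed code error thus do not suffice for nonlinear effects. If the two component variances are unequal, Theorem 3 applies, whatever the bound on $D$.

## 7 Limitations and future work

The error is additive, so $S$ and the hidden confounders may shift the curve but may not change its shape. The calm regime must be Gaussian, up to a light-tailed summand common to all regimes. Proposition 2 shows that some restriction beyond non-Gaussianity is necessary, but the innovation laws that permit the oracle rate are not characterized here.

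The constants $\tau_0$ and $C$ come from a compactness argument and are not explicit. Algorithm 1 uses the class constants and solves a nonconvex problem. No claim is made about its running time or its behavior in moderate samples. It is also open whether the $n^{o(1)}$ factor in the bias bound can be removed.

# Appendices

## A Analytic and ergodic lemmas

**Proof of Lemma 1.** For bounded measurable $\psi$, Assumption 1 gives

$$E[U1\{S=s\}\psi(T)]=\int E[\psi(x+\eta)]\,\mu_s(dx)=\int\psi\,r_s .$$

Replacing $U$ by $1$ shows that $\sum_jp_s^{(j)}$ is the function $p_s$ of Section 3. Hence $E[Y\mid S=s,T]=m+r_s/p_s$, $b=r/p$, and $\int r=EU=0$. This gives (2). Equation (3) follows from $\varphi_{\Sigma_j}=\varphi_{\Sigma_j-\Sigma_1}*\varphi_{\Sigma_1}$. ∎

**Proof of Lemma 2.** We use the following form of Harris' theorem [Hairer and Mattingly, 2011, Theorems 1.2 and 1.3]. Suppose that a Markov kernel satisfies $\mathsf KV\le V/2+B$ with $V\ge1$. Suppose also that $\mathsf K(t,\cdot)\ge\alpha\nu$ on $\{V\le5B\}$, for some $\alpha>0$ and some probability measure $\nu$. Then $\mathsf K$ has an invariant probability $\varpi$, and

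$$\|\mathsf K^lu-\varpi(u)\|_V\le C\vartheta^l\|u\|_V,$$

where $C$ and $\vartheta<1$ depend only on $B$ and $\alpha$.

Our kernel has density $k(t-y)q(y)/(k*q)(t)$. The hypotheses give

$$\mathsf KV\le c_0^{-2}/(k*q)\le c_0^{-3}e^{-c_0|t|^2}V\le V/2+B$$

for some $B=B(Q,c_0)$. They also give $k*q\le c_0^{-2}$. The density is therefore bounded below when $V(t)\le5B$ and $|y|\le1$, and Harris' theorem applies. Finally,

$$u-\varpi(u)=\sum_{l\ge0}\mathsf K^l(u-\mathsf Ku),\qquad \varpi(u-\mathsf Ku)=0 .$$

Summing the geometric bound proves the claim with $\bar u=\varpi(u)$. ∎

**Proof of Lemma 3.** Put $\rho=\min(\kappa,\Delta/2,1)$. Choose $\epsilon<\rho/3$ so small that

$$N\log\{(4M+5)/\rho\}\le\gamma\log(1/\epsilon).\tag{4}$$

We treat the even and odd parts separately. Define entire functions $f_j$ either by $f_j(z^2)=\{A_j(z)+A_j(-z)\}/2$ for all $j$, or by $f_j(z^2)=z\{A_j(z)-A_j(-z)\}/2$ for all $j$. In both cases,

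$$|f_j(u)|\le C_\epsilon e^{2\epsilon|u|}\quad(u\in\mathbb C),\qquad \Big|\sum_jf_j(u)e^{\lambda_ju}\Big|\le\delta e^{(M+1)u}\quad(u\ge0).$$

Let $B_j(\zeta)=\sum_lf_j^{(l)}(0)\zeta^{-l-1}$ be the Borel transform of $f_j$ [Boas, 1954, Chapter 5]. It is holomorphic for $|\zeta|>2\epsilon$. It equals the Laplace integral of $f_j$ along any ray on which $\operatorname{Re}(\zeta u)>2\epsilon|u|$. Hence $|B_j(\zeta)|\le C_\epsilon/(|\zeta|-2\epsilon)$.

Put $B(\zeta)=\sum_jB_j(\zeta-\lambda_j)$ and

$$\mathcal G=\{\operatorname{Re}\zeta<M+2\}\setminus\bigcup_j\{|\zeta-\lambda_j|\le3\epsilon\}.$$

The function $B$ is holomorphic near $\overline{\mathcal G}$, is bounded there by a constant $C'_\epsilon\ge1$, and tends to zero at infinity. On the line $\operatorname{Re}\zeta=M+2$ it is the Laplace transform of $\sum_jf_j(u)e^{\lambda_ju}$, so $|B|\le\delta$ there.

Consider the harmonic function

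$$H(\zeta)=\frac1{\log(1/\epsilon)}\sum_j\log\frac{|\zeta-(2M+4-\lambda_j)|}{|\zeta-\lambda_j|}.$$

Each summand is nonnegative on $\mathcal G$ and vanishes on the boundary line. On the circle $|\zeta-\lambda_j|=3\epsilon$ the $j$th numerator is at least $3$, so $H\ge1$ there. The maximum principle gives

$$|B|\le C'_\epsilon\,\delta^{1-H}\quad\text{on }\mathcal G .$$

By (4), $H\le\gamma$ on each circle $|\zeta-\lambda_j|=\rho$. The terms $B_l(\zeta-\lambda_l)$ with $l\ne j$ are holomorphic inside that circle, so

$$f_j(u)=\frac1{2\pi i}\oint_{|\zeta-\lambda_j|=\rho}B(\zeta)e^{(\zeta-\lambda_j)u}\,d\zeta .$$

Thus $|f_j(u)|\le C'_\epsilon\delta^{1-\gamma}e^{\rho|u|}$. This bounds the even part of $A_j$ everywhere and the odd part for $|z|\ge1$. The maximum principle covers $|z|<1$. ∎

The proof of Theorem 2 works with sequences. Fix numbers $\delta=\delta_i\in(0,1]$ tending to zero. We suppress the index $i$. All bounds are required only for sufficiently large $i$, with constants independent of $i$.

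- A sequence $A$ of entire functions on $\mathbb C^d$ is *tame* if, for every $\kappa>0$, $|A(z)|\le C_\kappa e^{\kappa|z|^2}$.
- It is *negligible* if, for all $\kappa,\gamma>0$, $|A(z)|\le C_{\kappa,\gamma}\delta^{1-\gamma}e^{\kappa|z|^2}$.
- A sequence $\nu$ of signed measures is *light* if, for every $\kappa>0$, $\int e^{x^\top y}|\nu|(dy)\le C_\kappa e^{\kappa|x|^2}$ for all $x\in\mathbb R^d$.

The tame sequences form a ring, and the negligible sequences form an ideal in it. Light sequences are tight and are closed under convolution.

**Lemma 4 (Calculus of negligible sequences).**

*(a) Let $\Sigma'\to\Sigma\succ0$, let $\nu$ be light, and put $f=\varphi_{\Sigma'}*\nu$ and $\mathcal Lf(z)=\int e^{z^\top t}f(t)\,dt$. Then $e^{Q_\Sigma}f$ and $e^{-z^\top\Sigma z/2}\mathcal Lf$ are tame. For any tight sequence $\nu$ of probability measures and any $\kappa>0$, $\varphi_{\Sigma'}*\nu\ge c_\kappa e^{-Q_\Sigma-\kappa|t|^2}$ on $\mathbb R^d$.*

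*(b) Let $R_1,\dots,R_N$ be distinct fixed real quadratic forms, and let $A_1,\dots,A_N$ be tame. Suppose that, for every $\gamma>0$, $|\sum_jA_je^{R_j}|\le C_\gamma\delta^{1-\gamma}e^{C_\gamma|t|^2}$ on $\mathbb R^d$. Then every $A_j$ is negligible.*

*(c) Let $A$ be tame with $|A(t_0)|\ge c>0$ at some fixed point $t_0$. If $B$ is entire and $AB$ is negligible, then $B$ is negligible.*

**Proof.** (a) The first claims follow from

$$f(z)=\varphi_{\Sigma'}(z)\int e^{z^\top\Sigma'^{-1}y-Q_{\Sigma'}(y)}\nu(dy),\qquad \mathcal Lf(z)=e^{z^\top\Sigma'z/2}\int e^{z^\top y}\nu(dy).$$

For the lower bound, restrict the first integral to a fixed ball of mass at least $1/2$.

(b) The differences $R_j-R_l$ are nonzero polynomials. Hence there is a compact cube $\mathcal B\subset\mathbb R^d$ on which the values $R_j(\theta)$ are uniformly separated. Fix $\gamma\in(0,1)$ and $\kappa>0$. For $\theta\in\mathcal B$, apply Lemma 3 to constant multiples of $z\mapsto A_j(z\theta)$, with $\delta^{1-\gamma}$ in place of $\delta$. Tameness supplies the growth bound for whichever $\epsilon$ the lemma requires. Uniformly in $\theta\in\mathcal B$, we obtain

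$$|A_j(z\theta)|\le C\delta^{1-2\gamma}e^{\kappa|z|^2}\qquad(z\in\mathbb C).$$

Let $A_{j,l}$ be the homogeneous part of $A_j$ of degree $l$. By Cauchy's inequality, $\sup_{\mathcal B}|A_{j,l}|\le C\delta^{1-2\gamma}e^{\kappa R^2}R^{-l}$ for every $R>0$. Bernstein's growth inequality for polynomials, applied in each coordinate, bounds $A_{j,l}$ on the complex unit ball by $C_1^l\sup_{\mathcal B}|A_{j,l}|$. Here $C_1$ depends only on $\mathcal B$. Taking $R=2C_1|z|$ and summing over $l$ gives

$$|A_j(z)|\le2C\delta^{1-2\gamma}e^{4C_1^2\kappa|z|^2}\qquad(z\in\mathbb C^d).$$

Since $\gamma$ and $\kappa$ are arbitrary, $A_j$ is negligible.

(c) Given $z\ne t_0$, work on the complex line through $t_0$ and $z$. Take the circle in that line with center $t_0$ and radius $2|z-t_0|$. By Jensen's inequality, the mean of $\log^-|A|$ on this circle is at most $\log^+\max|A|-\log c$. The Poisson kernel at $z$ is at most $3$. Subharmonicity of $\log|B|=\log|AB|-\log|A|$ now gives

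$$|B(z)|\le\max|AB|\cdot\{\max(1,\max|A|)/c\}^3,$$

where the maxima of $|AB|$ and $|A|$ are over the circle. The claim follows. ∎

## B Proofs of the main results

Theorems 1 and 2 share two preliminary facts.

**An algebraic identity.** For two structures put $a_s^{(j)}=r_s^{(j)}-\tilde r_s^{(j)}$. Write $\mathbf a^{(j)}=(a_0^{(j)},a_1^{(j)})$, define $\mathbf p^{(j)}$ in the same way, and let $\mathbf x\wedge\mathbf y=x_0y_1-x_1y_0$. Set

$$\Omega=\mathbf p^{(1)}\wedge\mathbf p^{(2)},\qquad E_{jj}=\mathbf a^{(j)}\wedge\mathbf p^{(j)},\qquad E_{12}=\mathbf a^{(1)}\wedge\mathbf p^{(2)}+\mathbf a^{(2)}\wedge\mathbf p^{(1)}.$$

Cramer's rule reads $\Omega\,\mathbf a^{(j)}=(\mathbf a^{(j)}\wedge\mathbf p^{(2)})\,\mathbf p^{(1)}-(\mathbf a^{(j)}\wedge\mathbf p^{(1)})\,\mathbf p^{(2)}$. Adding the two coordinates and combining the cases $j=1,2$ gives

$$\Omega\,\{a^{(1)}p^{(2)}-a^{(2)}p^{(1)}\}=E_{12}\,p^{(1)}p^{(2)}-E_{11}\,(p^{(2)})^2-E_{22}\,(p^{(1)})^2.\tag{5}$$

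**Nonvanishing of $\Omega$.** From now on,

$$V=e^{(Q_1+Q_2)/2},\qquad \mathsf Ku=\frac{k_2*(up^{(1)})}{p^{(2)}}.$$

Consider a fixed structure satisfying Assumptions 1–4 with $\tau=0$. The form $Q_1-Q_2$ is positive definite. Lemma 4(a) therefore verifies the hypotheses of Lemma 2 with $q=p^{(1)}$ and $k=k_2$, for any $\Pi_2$.

Suppose that $\Omega\equiv0$. Then $u=p_0^{(1)}/p^{(1)}$ equals $p_0^{(2)}/p^{(2)}$, which is $\mathsf Ku$ by (3). Lemma 2 makes $u$ constant. Gaussian convolution is injective, so $P_0$ is proportional to $P_0+P_1$. Then $S$ is independent of $D$, and hence of $T$, contrary to Assumption 4. Thus

$$\Omega\not\equiv0.\tag{6}$$

**Proof of Theorem 1.** For an entire function $f$ on $\mathbb C$ with $|f(z)|\le Ce^{C|z|^2}$, let

$$h_f(\phi)=\limsup_{R\to\infty}R^{-2}\log|f(Re^{i\phi})|.$$

We use the standard indicator inequality [Levin, 1996, Lecture 8]:

$$h_f(0)+h_f(\pi/2)<0\quad\Longrightarrow\quad f\equiv0.\tag{7}$$

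Restrict all functions to a line $z\mapsto z\theta$ with $\theta\in\mathbb R^d\setminus\{0\}$. Put $\lambda_j=Q_j(\theta)$, so that $2\lambda_2<\lambda_1$. Regime-1 functions satisfy $h(0)\le-\lambda_1$ and $h(\pi/2)\le\lambda_1$ by Lemma 4(a). Indeed, $P_s$ is light by (1), and $\mu_s$ is light by the Cauchy–Schwarz inequality. Regime-2 functions are bounded by $Ce^{\lambda_2(\operatorname{Im}z)^2}$, so they satisfy $h(0)\le0$ and $h(\pi/2)\le\lambda_2$.

1. Suppose that $\lambda_1>\tilde\lambda_1$ for some $\theta$. The function $p^{(1)}=\tilde p^{(1)}+\tilde p^{(2)}-p^{(2)}$ then has $h(0)\le-\lambda_1$ and $h(\pi/2)<\lambda_1$. By (7) it vanishes, which contradicts its positivity. By symmetry, $\Sigma_1=\tilde\Sigma_1$.

2. By (7), both sides of $p_s^{(1)}-\tilde p_s^{(1)}=\tilde p_s^{(2)}-p_s^{(2)}$ vanish. Hence $k_2*p^{(1)}=\tilde k_2*p^{(1)}$. The Fourier transform of $p^{(1)}$ is analytic, so it is nonzero on a dense set. Thus $k_2=\tilde k_2$, and $a_s^{(2)}=k_2*a_s^{(1)}$.

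3. The equality $W=\tilde W$ says that $E_{11}+E_{12}+E_{22}=0$. The function $E_{22}=-E_{11}-E_{12}$ has $h(0)\le-\lambda_1$ and $h(\pi/2)\le2\lambda_2$, so it vanishes. Then $E_{11}=-E_{12}$ has $h(0)\le-2\lambda_1$ and $h(\pi/2)\le\lambda_1+\lambda_2$, so it also vanishes. This holds on every real line through the origin.

4. By (5), (6) and analyticity, $a^{(1)}p^{(2)}=a^{(2)}p^{(1)}$. Hence $u=a^{(1)}/p^{(1)}$ satisfies $u=\mathsf Ku$. Lemma 4(a) gives $\|u\|_V<\infty$, so $u$ is a constant $\bar u$ by Lemma 2.

Therefore $r-\tilde r=\bar up$, and integration gives $\bar u=0$. The two biases agree, and so do the curves $m=E[Y\mid T=\cdot\,]-b$. ∎

**Proof of Theorem 2.** Suppose that the claim fails for some exponent $\gamma_0$. For each $i$ there are then two structures in $\mathcal M_{1/i}$ and a positive number $\delta\ge\mathrm{dist}$ with

$$\|r-\tilde r\|_\infty>i\,\delta^{1-\gamma_0}.\tag{8}$$

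The left side is bounded, so $\delta\to0$. The sequences $P_s$, $\Pi_j$ and $\mu_s$ of both structures are light, by (1) and the Cauchy–Schwarz inequality. Pass to a subsequence along which both tuples converge in $\mathcal V$ and the measures $P_s,\Pi_j,\tilde P_s,\tilde\Pi_j$ converge weakly. The limits satisfy (1) with $\tau=0$. All component densities converge uniformly, by dominated convergence of their Fourier transforms. In this proof, $Q_j$ and $V$ refer to the limiting covariances of the first sequence.

*Step 1: the limiting covariances agree.* The two limiting densities of $T$ are equal. Apply Lemma 4(b) to their difference, viewed as a constant sequence and grouped by distinct covariance. A constant negligible sequence is zero. A covariance occurring in only one of the limits would have a nowhere vanishing coefficient on $\mathbb R^d$. The two sets of covariances therefore coincide. The calm regimes correspond, because each is the smallest element of its set. Relabel the other regimes to match. By Lemma 4(a), $e^{Q_j}$ times any regime-$j$ function of either structure is now tame.

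*Step 2: the regime densities are close.* Since $\|p-\tilde p\|_\infty\le2\delta$, Lemma 4(b) shows that

$$e^{Q_j}\{p^{(j)}-\tilde p^{(j)}\}\ \text{ is negligible for every }j.\tag{9}$$

*Step 3: the differences nearly obey (3).* For $j\ge2$, put

$$g_j=k_j*a^{(1)}-a^{(j)}=(\tilde k_j-k_j)*\tilde r^{(1)}.$$

By (3), on $\mathbb R^d$,

$$\mathcal Lg_j=\frac{\mathcal L\tilde r^{(1)}}{\mathcal L\tilde p^{(1)}}\Big[\mathcal L\{\tilde p^{(j)}-p^{(j)}\}-\mathcal Lk_j\cdot\mathcal L\{\tilde p^{(1)}-p^{(1)}\}\Big].$$

The ratio and $\mathcal Lk_j$ are at most $Ce^{C|x|^2}$ in absolute value, by Lemma 4(a). Together with (9), this gives $|\mathcal Lg_j(x)|\le C_\gamma\delta^{1-\gamma}e^{C|x|^2}$ for every $\gamma>0$.

The function $g_j$ is a difference of two terms $\varphi_{\Sigma'}*\nu$, with $\nu$ light and $\Sigma'$ tending to the limiting $\Sigma_j$. Lemma 4(a) and (b), with $N=1$, make $e^{-z^\top\Sigma_jz/2}\mathcal Lg_j$ negligible. Fourier inversion then gives $\|g_j\|_\infty\le C_\gamma\delta^{1-\gamma}$. A second application of Lemma 4(a) and (b) shows that

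$$e^{Q_j}g_j\ \text{ is negligible}.\tag{10}$$

*Step 4: separation of the cross-product.* Uniformly on $\mathbb R^d$,

$$\sum_{j,l}\mathbf a^{(j)}\wedge\mathbf p^{(l)}=W-\tilde W+\tilde r_0(\tilde p_1-p_1)-\tilde r_1(\tilde p_0-p_0)=O(\delta).$$

The $(j,l)$ term is $e^{-Q_j-Q_l}$ times a tame sequence. The forms $Q_j+Q_l$ with $j\le l$ are distinct by Assumption 2. By Lemma 4(b), the three sequences

$$e^{2Q_1}E_{11},\qquad e^{Q_1+Q_2}E_{12},\qquad e^{2Q_2}E_{22}$$

are negligible.

*Step 5: division by $\Omega$.* Put

$$A=e^{Q_1+Q_2}\Omega,\qquad B=e^{Q_1+Q_2}\{a^{(1)}p^{(2)}-a^{(2)}p^{(1)}\}.$$

By (5) and Step 4, $AB$ is negligible. The relevance bound in Definition 2 passes to the limit. Hence (6), which involves only the law of $(S,D,\eta)$, holds for the limit. So $|A(t_0)|\ge c>0$ at some fixed real point $t_0$. By Lemma 4(c), $B$ is negligible.

*Step 6: ergodic inversion.* Let $u=a^{(1)}/p^{(1)}$. Lemma 4(a) gives $\|u\|_V<\infty$. It also verifies the hypotheses of Lemma 2 with one constant $c_0$ for all large $i$. We have

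$$u-\mathsf Ku=\frac{e^{-Q_1-Q_2}B}{p^{(1)}p^{(2)}}-\frac{g_2}{p^{(2)}}.$$

Step 5, (10) and the lower bounds in Lemma 4(a) give $\|u-\mathsf Ku\|_V\le C_\gamma\delta^{1-\gamma}$. By Lemma 2, there are numbers $\bar u$ such that

$$|a^{(1)}-\bar up^{(1)}|\le C_\gamma\delta^{1-\gamma}\,Vp^{(1)}.$$

The functions $Vp^{(1)}$ are bounded in both $L^1$ and $L^\infty$. For $j\ge2$,

$$a^{(j)}-\bar up^{(j)}=k_j*\{a^{(1)}-\bar up^{(1)}\}-g_j .$$

Summing over $j$ and using (10) shows that $r-\tilde r-\bar up$ is $O(\delta^{1-\gamma})$ in both norms. Its integral is $-\bar u$, so $|\bar u|\le C_\gamma\delta^{1-\gamma}$. Hence $\|r-\tilde r\|_\infty\le C_\gamma\delta^{1-\gamma}$. Taking $\gamma=\gamma_0$ contradicts (8). ∎

**Proof of Theorem 3.**

1. The Fourier transforms of $p_s$ and $r_s$ are bounded by $Ce^{-c|\omega|^2}$, uniformly over the class. By convolution, the same is true for $W$.

   Let $Z$ satisfy $EZ^2\le C$, and suppose that the Fourier transform of $f=E[Z\mid T=\cdot\,]\,p$ has such a bound. Let $\widehat f(t)$ be the average of $Z_iF_n(t-T_i)$ over one fold. The Fourier transform of $F_n$ is the indicator of $[-\log n,\log n]^d$. At each frequency, the average of $Z_ie^{i\omega^\top T_i}$ is unbiased with variance at most $C/n$. Fourier inversion and Minkowski's inequality give

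   $$\{E\|\widehat f-f\|_\infty^2\}^{1/2}\le C(\log n)^dn^{-1/2}+Ce^{-c(\log n)^2}.$$

2. Apply this with $Z=1\{S=s\}$, for which $f=p_s$. Apply it also with $Z=Y\{(1-S)p_1(T)-Sp_0(T)\}$, for which $f=W$ by (2). Replacing $p_s$ by $\widehat p_s$ changes the latter average by at most

   $$C(\log n)^d\max_s\|\widehat p_s-p_s\|_\infty\cdot|I_1|^{-1}\sum_{i\in I_1}|Y_i| .$$

   The two random factors are independent. The uniform error $\delta_n$ of $(\widehat p_0,\widehat p_1,\widehat W)$ therefore satisfies $E\delta_n^2\le C(\log n)^{4d}/n$.

3. The true and fitted structures satisfy $\mathrm{dist}\le2\delta_n+1/n$. Theorem 2 with exponent $\gamma/2$, followed by Jensen's inequality, gives

   $$E\|r-\tilde r\|_\infty^2+E\|p-\tilde p\|_\infty^2\le Cn^{-1+\gamma}.\tag{11}$$

   The laws of $D$ are tight over the class, so $p$ and $\tilde p$ are bounded below on $I$. Also $r$ is bounded. This proves the bias bound.

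4. For the curve, take $\gamma=d/(2\beta+d)$. Let $\widehat y$ be the kernel estimator of $y=mp+r=E[Y\mid T=\cdot\,]\,p$. Use bandwidth $h=n^{-1/(2\beta+d)}$ and a bounded kernel of order $\lceil\beta\rceil$ supported in the unit ball. The derivatives of $p$ and $r$ of each order are uniformly bounded, so $y$ is uniformly $\beta$-Hölder near $I$. The bias of $\widehat y$ is $O(h^\beta)$, and its integrated variance is at most $C\,EY^2/(nh^d)$. For $\widehat m=\widehat y/\tilde p-\widehat b$,

   $$\widehat m-m=\{(\widehat y-y)+(r-\tilde r)+m(p-\tilde p)\}/\tilde p .$$

   Together with (11), this gives the upper bound.

5. For the lower bound, fix the law of $(S,D,\eta)$ from any member of $\mathcal M_0$. Take $U\sim N(0,C_Y/2)$ independently. Let $m$ range over the Hölder functions supported in $I$ with norm at most $\min(L,\sqrt{C_Y/2})$. These models belong to $\mathcal P_\tau(\beta,L)$. They form a Gaussian regression experiment whose design density is bounded above and below on $I$. Given $T$, the variables $(S,D,\eta)$ carry no information about $m$. The minimax integrated squared risk in this experiment is at least $cn^{-2\beta/(2\beta+d)}$ [Stone, 1982]. ∎

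**Proof of Proposition 1.** Suppose that a model satisfies $E[U\mid S,T]=b(T)$. Put $\tilde m=m+b$ and $\tilde U=U-b(T)$. Given $(S,T,Y)$, draw $(\tilde D,\tilde\eta)$ from the conditional law of $(D,\eta)$ given $(S,T)$. Then $(S,\tilde D,\tilde\eta)$ has the same law as $(S,D,\eta)$, and $E[\tilde U\mid S,\tilde D,\tilde\eta]=0$. This is a second model with the same observed law. It remains to find examples with $b\not\equiv0$.

For the first claim, take $S$ to be an independent fair coin, $D$ a random sign, and $U=D$. Then $E[Tb(T)]=1$.

For the second, let $S$ be a fair coin and $\eta'$ an independent copy of $\eta$. Put $D=S+\eta'$ and $U=S+2\eta'-ET$. Exchangeability of $(\eta,\eta')$ gives $E[U\mid S,T]=T-ET$. ∎

**Proof of Proposition 2.** Let $f$ be the density of $\eta$. Completing the square gives

$$e^{i\pi x}f(x)=c_*f(x-i\pi),$$

where $c_*=-e^{-\pi^2/2}$ for the mixture and $c_*=e^{-\pi^2/2}$ for the Gaussian. The $L^2$ norms of the Hermite polynomials give $\|\partial^lf\|_1\le\sqrt{l!}$.

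Let $D=\Gamma+\zeta$, where $\zeta$ is uniform on $[-\varepsilon,\varepsilon]$ and independent of $(\Gamma,\eta)$. Let $L_l$ be the orthonormal Legendre polynomials for the law of $\zeta$, and put

$$\psi=c_*\sum_{l<N}E[e^{i\pi\zeta}L_l(\zeta+i\pi)]\,L_l .$$

Then $|\psi|\le C_1^N$ on $[-\varepsilon,\varepsilon]$ for some $C_1=C_1(\varepsilon)\ge5$. By orthonormality,

$$E[\psi(\zeta)\zeta^l]=c_*E[e^{i\pi\zeta}(\zeta+i\pi)^l]\qquad(l<N).$$

Define

$$R(z)=E[\{\psi(\zeta)-e^{i\pi z}\}f(z-\zeta)]=E[\psi(\zeta)f(z-\zeta)]-c_*E[e^{i\pi\zeta}f(z-\zeta-i\pi)].$$

Expand $f$ in a Taylor series at $z$. The first $N$ terms cancel, so

$$\|R\|_1\le\sum_{l\ge N}2C_1^l/\sqrt{l!}\le1/n$$

for $N=\lceil3\log n/\log\log n\rceil$ and large $n$.

Let $h=C_1^{-N}$, and consider two models with $Y\in\{-1,1\}$. In the first, $E[Y\mid\Gamma,\zeta,\eta]=h\cos\pi T$. In the second, $E[Y\mid\Gamma,\zeta,\eta]=h\operatorname{Re}\{e^{i\pi\Gamma}\psi(\zeta)\}$, so the curve is constant. The contrasts $m(0)-m(1)$ are $2h$ and $0$.

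The two laws of $(\Gamma,T,Y)$ are within $h\|R\|_1/2$ in total variation. Their $n$-fold products are therefore within $1/2$. Le Cam's two-point inequality bounds the larger of the two risks below by a constant multiple of $h^2$.

For the last claim, add an observed variable $X'$ that is uniform on $[0,1]$. Let $\zeta$ be a function of $X'$ that is constant on each of $4n^2$ equal cells. Give the cell values independent uniform priors on $[-\varepsilon,\varepsilon]$. With probability at least $7/8$, the sampled values of $X'$ fall in distinct cells. Given such values, the prior-averaged law of the remaining data is the product law above. The two prior-averaged laws are thus within $5/8$ in total variation. The contrasts remain $2h$ and $0$ for every draw from the priors, so the same bound follows. ∎
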